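# Batched Adversarial MDPs: Square-Root Regret with a Square-Root Number of Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic Markov decision processes (MDPs) with adversarial losses and bandit feedback, when the $T$ episodes must be played in at most $B$ batches. Algorithms for delayed feedback pay $T/\sqrt B$ for this restriction, so they need a number of batches linear in $T$ to obtain $\sqrt T$ regret. We give an efficient algorithm for unknown transitions with regret $\tilde O(H^2\sqrt{SAT})+O(H^2(T/B)\ln A\ln B)$, where $H$ is the horizon, $S$ the number of states per step, and $A$ the number of actions. The cost of batching does not depend on $S$, and among such bounds it is optimal up to the factor $\ln B$. For known deterministic transitions we show that the minimax regret is $\tilde\Theta(H\sqrt{SAT}+HT/B)$. Both algorithms use randomly placed batch boundaries to win back the loss caused by an outdated policy.

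## 1 Introduction

Changing the policy of a deployed system is often much more expensive than running it. A new treatment protocol needs approval, and a new recommender has to be trained and tested. Such systems are therefore operated in batches, and the data of a batch are used only after it ends.

With stochastic losses this restriction is nearly free. Near-optimal regret needs only $O(\log\log T)$ batches in bandits (Perchet et al., 2016; Gao et al., 2019) and $O(H+\log\log T)$ batches in MDPs (Zhang et al., 2022). Less is known for adversarial losses. For bandits, Esfandiari et al. (2021) showed that batching costs order $T/\sqrt B$ when the batch sizes are fixed, and proved a lower bound of $T/B$ when the learner may choose them.

For adversarial MDPs, the only guarantees we know of treat a batch as a delay of $T/B$ episodes. Omitting lower-order terms, this gives regret $\tilde O(H^2S\sqrt{AT}+H(HSA)^{1/4}T/\sqrt B)$ with unknown transitions (Jin et al., 2022), and $\tilde O(H\sqrt{SAT}+HT/\sqrt B)$ with known transitions (van der Hoeven et al., 2023). Better algorithms for delays cannot remove the term $T/\sqrt B$, because the reduction uses fixed batch sizes. We show that the true cost of batching in adversarial MDPs is of order $T/B$, with no dependence on the number of states, even when the transitions are unknown.

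The setting is as follows. The states are partitioned into layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$ of at most $S$ states each, followed by one terminal state. There are $A\ge2$ actions, and $\mathcal X$ is the set of non-terminal state-action pairs. From a pair $x$ the process moves to the next layer according to $P(\cdot\mid x)$. An oblivious adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^{\mathcal X}$. A trajectory $\xi=(x_1,\dots,x_H)$ has loss $\ell(\xi)=\sum_h\ell(x_h)$.

A policy draws each action based on the states and actions of the current episode. It is *Markov* if it uses only the current state. Before each of at most $B$ batches, the learner chooses the length of the batch and a policy for each of its episodes, using private randomness and earlier feedback. When the batch ends, the learner sees its trajectories $\xi_t$ and the losses of the pairs on them. Writing $q^\pi(x)$ for the probability that $\pi$ visits $x$, the regret is
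$$\mathcal R_T=\mathbb E\sum_{t=1}^T\ell_t(\xi_t)-\min_\pi\sum_{t=1}^T\langle q^\pi,\ell_t\rangle .$$

### 1.1 Contributions

**Unknown transitions.** Theorem 7 gives an algorithm with total running time $O(HAT)$ and regret
$$O\Big(H^2\sqrt{SAT}\,\ln^2(HSAT)+H^2\,\frac TB\,\ln A\,\ln B\Big).$$
Thus about $\sqrt{T/(SA)}$ batches suffice for regret $\tilde O(H^2\sqrt{SAT})$. A variant uses only Markov policies and loses one more factor $H$ (Corollary 8).

**Deterministic transitions.** For known deterministic transitions, Theorem 9 gives a polynomial-time algorithm with regret $\tilde O(H\sqrt{SAT}+HT/B)$.

**Lower bounds.** Theorem 10 shows that Theorem 9 is optimal in all parameters up to logarithms, provided $H\ge1+\lceil\log_AS\rceil$. It follows that Theorem 7 is optimal in $S$, $A$, $T$ and $B$ up to logarithms. For large $S$ and $B\ge H\log_2A$, the lower bound is $\Omega(H^2(T/B)\ln A)$. So no batching term that is free of $S$ can improve on ours by more than a factor of order $\ln B$.

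**Technique.** We keep a base policy fixed during a long epoch. The resulting regret is governed by a quadratic form in the average loss of the epoch. One extra batch boundary at a random time lets the learner gain this same quadratic form in expectation. In an MDP, the difficulty is to realize the gain with a valid policy without knowing $P$. We do so by reweighting trajectories with a stopped martingale of estimated advantages.

### 1.2 Additional related work

**Adversarial MDPs.** Without batching, Zimin and Neu (2013) treated known transitions and Jin et al. (2020) treated unknown transitions. Li and Tsuchiya (2026) and Zhang (2026) recently attained the minimax rate for unknown transitions, which is $\tilde\Theta(H^{3/2}\sqrt{SAT})$ in our notation. Self-normalized estimates and fresh samples, which we also use, appear in Levy et al. (2026) and the work discussed there. Our update is mirror descent with the conditional, or dilated, entropy (Hoda et al., 2010; Neu et al., 2017; Kozuno et al., 2021).

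**Delayed feedback.** Delays in adversarial MDPs were also studied by Lancewicki et al. (2022) and Dai et al. (2022). Van der Hoeven et al. (2023) split the sum of outstanding loss estimates into its mean, which carries the cost of delay, and its fluctuation, which carries the cost of bandit feedback. We use this split in Lemma 6 and Theorem 9, and then cancel the first part. Guessing missing losses is the optimistic view of delay of Flaspohler et al. (2021). Our guess is the last observed loss, as in Wei and Luo (2018).

**Other limits on adaptivity.** For distributed experts, Kanade et al. (2012) offset the regret of a blockwise learner by gains in randomly chosen blocks, within which they synchronize after every round. This is the closest precedent we know for our cancellation. Qiao and Wu (2026) study batches that are imposed on the learner. Charging for every change of the action or deterministic policy is a different problem, with regret of order $T^{2/3}$ (Dekel et al., 2014; Shi et al., 2023).

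## 2 Preliminaries

We assume $2\le B\le T$ and $SA\le T$. If $SA>T$, our upper bounds follow from $\mathcal R_T\le HT$. Let $Z=HSA$, so that $|\mathcal X|\le Z$. We divide time into epochs of length
$$n=\max\Big\{\big\lceil T/\lfloor B/2\rfloor\big\rceil,\ \big\lceil\sqrt{SAT}\big\rceil\Big\}\le \frac{4T}B+2\sqrt{SAT}.\tag{1}$$
There are $\lceil T/n\rceil\le\min\{B/2,\,2T/n\}$ epochs. For the analysis, we complete the last one with episodes of zero loss. Each epoch uses at most two batches and has the following form.

> **Algorithm 1: one epoch with base policy $\pi$**
> 1. Draw a cut $\tau$ uniformly from $\{1,\dots,n\}$. Independently label each episode a *loss*, *transition* or *correction* episode, with probability $1/3$ each.
> 2. First batch: play $\pi$ in episodes $1,\dots,\tau$.
> 3. Build a corrected policy from the feedback.
> 4. Second batch: in episodes $\tau+1,\dots,n$, play the corrected policy in correction episodes and $\pi$ in the others.
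> 5. Compute the next base policy.

Sections 4 and 5 specify steps 3 and 5. When we discuss one epoch, we number its episodes $1,\dots,n$ and condition on all earlier epochs. We write $q=q^\pi$ and $\bar\ell=\frac1n\sum_{t\le n}\ell_t$. The loss episodes define three statistics:

- $N_j(x)$ is the number of loss episodes among the first $j$ episodes that visit $x$.
- $r_j(x)$ is the loss seen at $x$ in the last of these visits, or $0$ if there is none.
- $\hat\ell(x)$ is the average loss seen at $x$ over the $N_n(x)$ visits, or $0$ if there is none.

**Additional notation.** Inequalities and squares of vectors are coordinatewise. For a state $s$, let $q(s)=\sum_aq(s,a)$. Functions of states vanish at the terminal state, and $PV(x)=\sum_{s'}P(s'\mid x)V(s')$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $H,S,A,T$.

## 3 Analysis

This section contains the part of the argument shared by both algorithms. The proofs are in Appendix A. The first lemma says that rarely visited pairs have poor estimates, but also little weight under $q$.

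**Lemma 1.** *For all $j,t\le n$:*

*(a) $\sum_xq(x)\,\mathbb E[1/(N_j(x)+1)]\le 3Z/(j+1)$.*

*(b) $\mathbb E\hat\ell\le\bar\ell$. Moreover, $\langle q,\bar\ell-\mathbb E\hat\ell\rangle\le3Z/n$ and $\mathbb E\langle q,(\hat\ell-\bar\ell)^2\rangle\le3Z/n$.*

*(c) The vector $e_t=\sum_{j<t}(\ell_j-\mathbb Er_j)$ satisfies $0\le e_t\le n$ and $\langle q,e_t\rangle\le3Z$.*

Part (c) explains the random cut. Up to the error $e_t$, the mean of $n\,r_\tau\mathbb I\{\tau<t\}$ is the sum of all losses of the epoch before episode $t$. A correction that is linear in $r_\tau$ therefore acts, on average, as if the learner had received feedback after every episode.

**Lemma 2.** *Let $\Gamma$ be a symmetric bilinear form on $\mathbb R^{\mathcal X}$ that is fixed at the start of the epoch, and let $\alpha,\beta_j\ge0$. Suppose that:*

*(C1) $\Gamma(u,\ell)\le\langle q,u\rangle+\alpha$ for all $u,\ell\in[0,1]^{\mathcal X}$.*

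*(C2) For $j<t$, given that $\tau=j$ and that $t$ is a correction episode, the expected loss of episode $t$ is at most $\langle q,\ell_t\rangle-\Gamma(\mathbb Er_j,\ell_t)+\beta_j$.*

*Then*
$$\mathbb E\sum_{t\le n}\ell_t(\xi_t)\le n\langle q,\bar\ell\rangle-\frac n6\,\Gamma(\bar\ell,\bar\ell)+2Z+\frac{n\alpha}2+\frac13\sum_{j<n}\beta_j .$$

To see what the negative term achieves, ignore factors of $H$ and logarithms. Mirror descent on the epoch averages, with step size $\eta$, has regret of order
$$\underbrace{\frac n\eta}_{\text{initial distance}}+\underbrace{\eta n\sum_{\text{epochs}}\Gamma(\bar\ell,\bar\ell)}_{\text{outdated policy}}+\underbrace{\frac{SAT}n}_{\text{estimation}},$$
where $\Gamma$ is the squared local norm of the regularizer. Bounding the middle term by $\eta T$ and tuning $\eta$ gives $\sqrt{nT}\ge T/\sqrt B$. By Lemma 2, the middle term is instead cancelled once $\eta$ is a small constant. What remains is $n+SAT/n$, which is of order $T/B+\sqrt{SAT}$ by (1).

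## 4 Unknown Transitions

In this section the base policy $\pi$ is Markov. For $f,g\in\mathbb R^{\mathcal X}$, define
$$\pi f(s)=\sum_a\pi(a\mid s)f(s,a),\qquad f^\circ(s,a)=f(s,a)-\pi f(s),\qquad [f,g]=\sum_xq(x)f^\circ(x)g^\circ(x),$$
and let $\|f\|^2=[f,f]$. The action-value function of a loss $r\in\mathbb R^{\mathcal X}$ is the solution of $Q_r=r+P\pi Q_r$. It is linear in $r$. We set
$$k=\lceil\log_4B\rceil,\qquad\lambda=\frac1{4Hk},\qquad\iota=\lceil\log_2(2ZT^2)\rceil,\qquad\Gamma(r,r')=\lambda[Q_r,Q_{r'}].$$
The learner does not know $\Gamma$ and never computes it.

**Empirical model.** Let $m_j(x)=\lfloor N_j(x)/\iota\rfloor$. After $j$ episodes, let $\hat P_j(\cdot\mid x)$ be the empirical distribution of the first $m_j(x)$ transitions out of $x$ in the transition episodes of the current epoch. Missing samples are filled in arbitrarily, and $\hat P_j(\cdot\mid x)=0$ if $m_j(x)=0$. For $r\in[0,1]^{\mathcal X}$, define $\hat Q_{j,r}\in[0,H]^{\mathcal X}$ by the backward recursion
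$$\hat Q_{j,r}=\mathbb I\{m_j\ge1\}\,\big(r+\hat P_j\pi\hat Q_{j,r}\big).$$

**Tilted policy.** For $f\in[0,H]^{\mathcal X}$, let $M^f_h=\sum_{i\le h}f^\circ(x_i)$ along the current trajectory. Let $\sigma$ be the first $h$ with $|M^f_h|\ge3Hk$, or $H$ if there is none. At each step $h\le\sigma$, the policy $\pi[f]$ plays $a$ in state $s$ with probability
$$\pi(a\mid s)\left(1-\frac{\lambda f^\circ(s,a)}{1-\lambda M^f_{h-1}}\right).\tag{2}$$
After step $\sigma$ it follows $\pi$. The numbers (2) sum to one. They are nonnegative because $\lambda|f^\circ|\le\frac14<1-\lambda M^f_{h-1}$.

> **Algorithm 2: batched learning with unknown transitions**
>
> Set $\eta=\lambda/72$. Start from the uniform policy and run Algorithm 1 in every epoch, with these rules.
>
> *Correction.* Use the policy $\pi[\hat Q_{\tau,r_\tau}]$.
>
> *Update.* Compute, from the last layer to the first,
> $$G=\mathbb I\{m_n\ge1\}\,(\hat\ell+\hat P_nW),\qquad W(s)=-\frac1\eta\ln\sum_a\pi(a\mid s)e^{-\eta G(s,a)}.$$
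> The next base policy is $\pi^+(a\mid s)=\pi(a\mid s)\,e^{-\eta(G(s,a)-W(s))}$.

The proofs for this section are in Appendix B. We analyze an *ideal process*. In each epoch, give every pair $x$ its own infinite list of independent samples from $P(\cdot\mid x)$. Transition episodes read their moves from these lists in order, and all other episodes use fresh samples. The ideal process builds $\hat P_j(\cdot\mid x)$ from the first $m_j(x)$ entries of the list, whether or not they have been read.

**Lemma 3.** *The expected total losses of the algorithm and of the ideal process differ by at most $H$.*

Let $\mathcal D$ consist of the cut, the labels and the trajectories of the loss episodes. In the ideal process, given $\mathcal D$, the rows of $\hat P_j$ are independent and the nonzero rows are unbiased. We therefore need no confidence set for $P$. Lemmas 4 and 6 refer to this process.

**Lemma 4.** *Let $\varepsilon_j=\sum_xq(x)/\max\{m_j(x),1\}$. Then $\mathbb E\varepsilon_j\le6Z\iota/(j+1)$. For every $\mathcal D$-measurable $r\in[0,1]^{\mathcal X}$:*

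*(a) $\mathbb E[\|\hat Q_{j,r}-Q_r\|^2\mid\mathcal D]\le H^2\varepsilon_j$.*

*(b) $\mathbb E[\hat Q_{j,r}\mid\mathcal D]=Q_r-Q_u$ for some $u\ge0$ with $Q_u\le H$ and $\langle q,u\rangle\le H\varepsilon_j$.*

Whatever $P$ is, the tilted policy multiplies the probability of each trajectory by $1-\lambda M^f_\sigma$. This is linear in $f$ apart from the stopping rule. A sum of $H$ advantages can be of order $H^2$, but it has exponential tails at scale $H$. Stopping is therefore rare when $f$ is close to an action-value function.

**Lemma 5.** *Let $\ell,r\in[0,1]^{\mathcal X}$ and $f\in[0,H]^{\mathcal X}$.*

*(a) The expected loss of $\pi[f]$ under $\ell$ is at most*
$$\langle q,\ell\rangle-\lambda[f,Q_\ell]+\frac{\|f-Q_r\|^2}{4H}+\frac{3H}{32B}.$$

*(b) If $u\ge0$ and $Q_u\le H$, then $\Gamma(u,\ell)\le\langle q,u\rangle+H/(32B)$.*

The next lemma bounds the regret of the base policy. Its quadratic term is expressed through the true losses and the true transitions, which is what allows Lemma 2 to cancel it.

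**Lemma 6.** *If $0<\eta\le1/(72H)$, then for the occupancy measure $q^\star$ of any policy,*
$$\langle q-q^\star,\bar\ell\rangle\le\frac1\eta\,\mathbb E\sum_{s,a}q^\star(s,a)\ln\frac{\pi^+(a\mid s)}{\pi(a\mid s)}+12\eta\|Q_{\bar\ell}\|^2+\frac{11HZ\iota}n .$$

We can now state the main result.

**Theorem 7.** *Algorithm 2 uses at most $B$ batches and guarantees*
$$\mathcal R_T\le288\,kH^2n\ln A+32H^2SA\,\iota^2\,\frac Tn+\frac{2HT}B+H .$$
*In particular, $\mathcal R_T=O\big(H^2\sqrt{SAT}\ln^2(HSAT)+H^2(T/B)\ln A\ln B\big)$.*

Each backward recursion takes $O(Z+Hn)$ operations, and drawing an action takes $O(A)$. The total running time is thus $O(HAT)$. The batch boundaries do not depend on the data. This is consistent with the $\Omega(T/\sqrt B)$ bound of Esfandiari et al. (2021, Lemma 7.2), whose adversary knows the boundaries.

The policy (2) remembers one real number during an episode. This memory can be removed.

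**Corollary 8.** *A variant of Algorithm 2 plays a Markov policy in every episode and guarantees $\mathcal R_T=O\big(H^3\sqrt{SAT}\ln^2(HSAT)+H^3(T/B)\ln A\big)$.*

## 5 Deterministic Transitions

Suppose now that the transitions are deterministic and known, so that each episode amounts to choosing a path. We save a factor $H$ by choosing the middle state of the path first and then recursing, as in Savitch (1970). The loss of a step then depends on only logarithmically many decisions.

Split $\{1,\dots,H\}$ recursively into halves, which gives at most $J=\lceil\log_2H\rceil+1$ levels of intervals. A *node* $v=(I,s,s')$ consists of such an interval $I=\{h,\dots,h'\}$, a state $s$ in layer $h$, and a state $s'$ in layer $h'+1$ that is reachable from $s$. Write $|v|=|I|$.

If $|v|=1$, the *options* at $v$ are the actions leading from $s$ to $s'$. Otherwise they are the states at the split point of $I$ that lie on a path from $s$ to $s'$, and each option determines two child nodes. The root joins $s_1$ to the terminal state.

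A base policy is given by a distribution $\mu(\cdot\mid v)$ over the options at each node, and it draws a path from the root downwards. Let $p(v)$ be the probability that node $v$ is used. Let $Q_r(v,c)$ be the expected $r$-loss of the part of the path inside $I$, given that option $c$ is chosen at $v$. Let $Q_r^\circ(v,c)$ be this quantity minus its mean under $\mu(\cdot\mid v)$.

> **Algorithm 3: batched learning with deterministic transitions**
>
> Set $\eta=1/(26J)$. Start from uniform distributions and run Algorithm 1 in every epoch, with these rules.
>
> *Correction.* Draw one of the $J$ levels uniformly. At the nodes of that level, replace $\mu(c\mid v)$ by $\mu(c\mid v)\big(1-Q^\circ_{r_\tau}(v,c)/|v|\big)$.
>
> *Update.* Let $G(v,c)=\hat\ell(s,c)$ if $|v|=1$. Otherwise let $G(v,c)$ be the sum of $W$ over the two children. Set
> $$W(v)=-\frac{|v|}\eta\ln\sum_c\mu(c\mid v)e^{-\eta G(v,c)/|v|},\qquad\mu^+(c\mid v)=\mu(c\mid v)\,e^{-\eta(G(v,c)-W(v))/|v|}.$$

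There are $O(HS^2)$ nodes, so the algorithm runs in polynomial time. The proofs of the next two theorems are in Appendix C.

**Theorem 9.** *Algorithm 3 uses at most $B$ batches and guarantees*
$$\mathcal R_T\le26J^2Hn\ln(SA)+12HSA\,\frac Tn=O\Big(H\Big(\sqrt{SAT}+\frac TB\Big)\ln^2(2H)\ln(SA)\Big).$$

The lower bounds allow batch sizes that depend on the data. They use known deterministic transitions, so they also apply to the setting of Section 4. Part (a) repeats the random change point of Esfandiari et al. (2021, Theorem 7.4) once for each bit that the state can store.

**Theorem 10.** *Let $H,S,A\ge2$. For each of the following bounds there is an MDP with known deterministic transitions on which every learner with at most $B$ batches suffers that regret for some loss sequence:*
$$\text{(a)}\quad\mathcal R_T\ge\frac{HT}{96B}\min\Big\{\lfloor\log_2S\rfloor,\ \lfloor H/2\rfloor\lfloor\log_2A\rfloor,\ B\Big\},$$
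$$\text{(b)}\quad\mathcal R_T\ge\frac1{20}\Big\lfloor\frac H{1+\lceil\log_AS\rceil}\Big\rfloor\sqrt{SAT}.$$

For $H\ge1+\lceil\log_AS\rceil$, the minimax regret with known deterministic transitions is therefore $\tilde\Theta(H\sqrt{SAT}+HT/B)$. For unknown transitions and any fixed $H\ge2$, Theorems 7 and 10(a) show that $\tilde\Theta(\sqrt{T/(SA)})$ batches are necessary and sufficient for regret $\tilde O(\sqrt{SAT})$.

## 6 Future Work and Discussion

We determined how the regret in batched adversarial MDPs depends on $S$, $A$, $T$ and $B$, up to logarithmic factors. We did not settle the dependence on $H$ for stochastic transitions. The first term of Theorem 7 exceeds the unbatched minimax rate by a factor $\sqrt H$. When $S$ is polynomial in $H$, the coefficient of $T/B$ lies between $H$ and $H^2$ up to logarithms. The recursion of Section 5 does not close this gap, because a learner facing stochastic transitions cannot choose the middle state.

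Our bounds hold in expectation, and they require that the adversary not know the batch boundaries. High-probability bounds and extensions to function approximation remain open.

## Appendix A. Deferred Proofs for the Analysis (Section 3)

**Proof of Lemma 1.** Fix $x$ and put $\rho=q(x)/3$. The events that episode $t$ is a loss episode visiting $x$ are independent over $t$, and each has probability $\rho$. Pairs with $\rho=0$ contribute nothing to sums weighted by $q$.

(a) The count $N_j(x)$ is binomial, so for $\rho>0$,
$$\mathbb E\frac1{N_j(x)+1}=\frac{1-(1-\rho)^{j+1}}{(j+1)\rho}\le\frac3{(j+1)q(x)}.$$

(b) Given $N_n(x)=N\ge1$, the visit times form a uniformly random $N$-subset of $\{1,\dots,n\}$. Hence $\hat\ell(x)$ has conditional mean $\bar\ell(x)$ and conditional variance at most $1/(4N)\le1/(N+1)$. If $N=0$, then $\bar\ell(x)-\hat\ell(x)\in[0,1]$. So both $\bar\ell(x)-\mathbb E\hat\ell(x)$ and $\mathbb E(\hat\ell(x)-\bar\ell(x))^2$ lie between $0$ and $\mathbb E[1/(N_n(x)+1)]$. Now apply (a).

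(c) We have $\mathbb Er_j(x)=\sum_{i\le j}\rho(1-\rho)^{j-i}\ell_i(x)$. Summing over $j<t$ gives $e_t(x)=\sum_{i<t}(1-\rho)^{t-i}\ell_i(x)$, which lies between $0$ and $\min\{n,1/\rho\}$. ∎

**Proof of Lemma 2.** The event in (C2) has probability $1/(3n)$, and an episode that plays $\pi$ has expected loss $\langle q,\ell_t\rangle$. Therefore
$$\mathbb E\sum_t\ell_t(\xi_t)\le n\langle q,\bar\ell\rangle+\frac1{3n}\sum_t\Big(-\sum_{j<t}\Gamma(\ell_j,\ell_t)+\Gamma(e_t,\ell_t)+\sum_{j<t}\beta_j\Big).$$
Applying (C1) to $u=e_t/n$ and using Lemma 1(c) gives $\Gamma(e_t,\ell_t)\le3Z+n\alpha$. By the symmetry of $\Gamma$ and (C1),
$$2\sum_t\sum_{j<t}\Gamma(\ell_j,\ell_t)=n^2\Gamma(\bar\ell,\bar\ell)-\sum_t\Gamma(\ell_t,\ell_t)\ge n^2\Gamma(\bar\ell,\bar\ell)-n(H+\alpha).$$
The claim follows because $(H+\alpha)/6+Z+n\alpha/3\le2Z+n\alpha/2$. ∎

## Appendix B. Deferred Proofs for Unknown Transitions (Section 4)

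This appendix uses the martingale facts in Lemma 11 of Appendix D.

**Proof of Lemma 3.** Run both processes on the same randomness. They agree unless, in some epoch of the ideal process, some pair $x$ has $N'<m_j(x)$ visits by transition episodes at some time $j$. In that case $N_j(x)\ge\iota(N'+1)$. So among the visits to $x$ by loss and transition episodes, some $\iota$ consecutive ones all come from loss episodes.

Both kinds of episode have the same trajectory distribution. The labels of these visits are therefore independent fair coins, and such a run occurs with probability at most $n2^{-\iota}$. A union bound over pairs and epochs gives probability at most $2TZ2^{-\iota}\le1/T$. The total loss always lies in $[0,HT]$. ∎

**Proof of Lemma 4.** We have $N_j(x)+1\le\iota(m_j(x)+1)\le2\iota\max\{m_j(x),1\}$, so Lemma 1(a) gives the bound on $\mathbb E\varepsilon_j$. For the rest, condition on $\mathcal D$. Write $m$, $\hat P$, $\hat Q$ for $m_j$, $\hat P_j$, $\hat Q_{j,r}$, and let $\Delta=\hat Q-Q_r$.

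(a) If $m(x)\ge1$, then
$$\Delta(x)=(\hat P-P)\pi\hat Q(x)+P\pi\Delta(x).$$
Given the lists of all later layers, the second term is constant. The first has mean zero and variance at most $H^2/m(x)$. Hence $\mathbb E[\Delta(x)^2-(P\pi\Delta(x))^2]\le H^2/m(x)$. If $m(x)=0$, then $\Delta(x)^2=Q_r(x)^2\le H^2$. Lemma 11(d) now gives the claim.

(b) By the same independence, $Q^0=\mathbb E\hat Q$ satisfies $Q^0=\mathbb I\{m\ge1\}(r+P\pi Q^0)$. Thus $Q^0=Q_{r-u}$ for
$$u=\mathbb I\{m=0\}\,(r+P\pi Q^0)\in[0,H]^{\mathcal X}.$$
It follows that $Q_u=Q_r-Q^0\le H$ and $\langle q,u\rangle\le H\sum_{x:m(x)=0}q(x)\le H\varepsilon_j$. ∎

**Proof of Lemma 5.** All expectations are over a trajectory drawn from $\pi$.

(a) The factor multiplying $\pi(a\mid s)$ in (2) equals $(1-\lambda M^f_h)/(1-\lambda M^f_{h-1})$. The product of these factors over $h\le\sigma$ is $1-\lambda M^f_\sigma$. By Lemma 11(a), the expected loss of $\pi[f]$ is therefore
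$$\mathbb E\big[(1-\lambda M^f_\sigma)\ell(\xi)\big]=\langle q,\ell\rangle-\lambda[f,Q_\ell]+\lambda\,\mathbb E\sum_{h>\sigma}f^\circ(x_h)Q_\ell^\circ(x_h).$$
Let $\Delta=f-Q_r$. If $\sigma<H$, then $\max_h|M_h^{Q_r}|\ge2Hk$ or $\max_h|M_h^\Delta|\ge Hk$. Lemma 11(c) and the maximal inequality for martingales give
$$\Pr(\sigma<H)\le\frac1B+\frac{\|\Delta\|^2}{H^2}.$$
Pointwise, $f^\circ Q^\circ_\ell\le\frac12(Q_r^\circ)^2+\frac12(\Delta^\circ)^2+(Q_\ell^\circ)^2$. Hence, by Lemma 11(b),
$$\mathbb E\sum_{h>\sigma}f^\circ(x_h)Q_\ell^\circ(x_h)\le\frac{3H^2}8\Pr(\sigma<H)+\frac12\|\Delta\|^2\le\frac{3H^2}{8B}+\|\Delta\|^2 .$$
Multiply by $\lambda\le1/(4H)$.

(b) By Lemma 11(b) and $u\ge0$,
$$\|Q_u\|^2\le\mathbb E\,u(\xi)^2\le2\,\mathbb E\sum_hu(x_h)Q_u(x_h)\le2H\langle q,u\rangle .$$
Let $\sigma'$ be the first $h$ with $|M_h^{Q_\ell}|\ge2Hk$, or $H$ if there is none. Then $|M^{Q_\ell}_{\sigma'}|\le(2k+1)H$, and $\Pr(\sigma'<H)\le1/B$ by Lemma 11(c). By parts (a) and (b) of that lemma,
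$$[Q_u,Q_\ell]=\mathbb E\big[M^{Q_\ell}_{\sigma'}u(\xi)\big]+\mathbb E\sum_{h>\sigma'}Q_u^\circ(x_h)Q^\circ_\ell(x_h)\le(2k+1)H\langle q,u\rangle+\frac12\|Q_u\|^2+\frac{H^2}{8B}.$$
The right side is at most $4kH\langle q,u\rangle+H^2/(8B)$. Multiply by $\lambda$. ∎

**Proof of Lemma 6.** Write $\hat P=\hat P_n$ and $\hat Q=\hat Q_{n,\hat\ell}$. By backward induction, $G$ and $W$ take values in $[0,H-h+1]$ in layer $h$.

*Step 1: the comparator.* Condition on $\mathcal D$ and on the lists of the layers after that of $x$. If $m_n(x)\ge1$, the conditional mean of $G(x)$ is $\hat\ell(x)+PW(x)$. Otherwise $G(x)=0$, which is no larger. By Lemma 1(b), $\mathbb EG\le\bar\ell+\mathbb E[PW]$. Flow conservation gives $\sum_{s,a}q^\star(s,a)(W(s)-PW(s,a))=W(s_1)$. Hence
$$\frac1\eta\,\mathbb E\sum_{s,a}q^\star(s,a)\ln\frac{\pi^+(a\mid s)}{\pi(a\mid s)}=\mathbb E\sum_{s,a}q^\star(s,a)\big(W(s)-G(s,a)\big)\ge\mathbb EW(s_1)-\langle q^\star,\bar\ell\rangle .\tag{3}$$

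*Step 2: comparing $W$ with the empirical value.* Let $\hat q$ be the occupancy measure of $\pi$ under $\hat P$, where a trajectory ends when it reaches a zero row. Let $\|f\|_{\hat q}^2=\sum_x\hat q(x)f^\circ(x)^2$. Define
$$g=\pi G-W,\qquad D=\pi\hat Q-W,\qquad F=\hat Q-G=\hat PD .$$
Jensen's inequality gives $g\ge0$. The bound $e^z\le1+z+z^2$ for $z\le1$ gives $g(s)\le\eta\sum_a\pi(a\mid s)G^\circ(s,a)^2$. Since $D=g+\pi\hat PD$, we have $0\le\pi F\le D\le H$ and
$$D(s_1)=\sum_s\hat q(s)g(s)\le\eta\|G\|_{\hat q}^2\le2\eta\|\hat Q\|^2_{\hat q}+2\eta\|F\|^2_{\hat q}.$$
Next we use $F^2\le\hat P(D^2)$, flow conservation for $\hat q$, and $D-\pi F=g$:
$$\|F\|_{\hat q}^2=\sum_x\hat q(x)F(x)^2-\sum_s\hat q(s)(\pi F(s))^2\le\sum_s\hat q(s)\big(D(s)^2-(\pi F(s))^2\big)\le2HD(s_1).$$
As $4\eta H\le1/2$, the last two displays imply
$$W(s_1)\ge\pi\hat Q(s_1)-4\eta\|\hat Q\|_{\hat q}^2 .\tag{4}$$

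*Step 3: separating the mean from the fluctuations.* Condition on $\mathcal D$ and let $x$ be in layer $h$. Then $\hat q(x)$ depends only on the lists of layers before $h$, while $\hat Q^\circ(x)$ depends only on those of layers $h,\dots,H$. Induction over the layers also gives $\mathbb E[\hat q\mid\mathcal D]\le q$. Therefore
$$\mathbb E\|\hat Q\|^2_{\hat q}\le\mathbb E\|\hat Q\|^2\le3\|Q_{\bar\ell}\|^2+3\,\mathbb E\|Q_{\hat\ell-\bar\ell}\|^2+3\,\mathbb E\|\hat Q-Q_{\hat\ell}\|^2 .$$
By Lemma 11(b) and Cauchy–Schwarz, $\|Q_{\hat\ell-\bar\ell}\|^2\le H\langle q,(\hat\ell-\bar\ell)^2\rangle$. Lemmas 1(b) and 4(a) thus give
$$\mathbb E\|\hat Q\|_{\hat q}^2\le3\|Q_{\bar\ell}\|^2+\frac{27H^2Z\iota}n .$$
Lemmas 1(b) and 4(b) give $\mathbb E\,\pi\hat Q(s_1)\ge\langle q,\bar\ell\rangle-9HZ\iota/n$. Substituting both bounds in (4), and using $108\eta H\le2$, yields
$$\mathbb EW(s_1)\ge\langle q,\bar\ell\rangle-12\eta\|Q_{\bar\ell}\|^2-\frac{11HZ\iota}n .$$
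Together with (3), this proves the lemma. ∎

**Proof of Theorem 7.** There are at most $B/2$ epochs, and hence at most $B$ batches. We work in the ideal process and check the conditions of Lemma 2.

Lemma 5(b) gives (C1) with $\alpha=H/(32B)$. For (C2), note that the conditioning there does not change the joint distribution of $r_j$, $N_j$ and the lists. Apply Lemma 5(a) with $r=r_j$ and $f=\hat Q_{j,r_j}$, and average over the lists using Lemma 4. Given $\mathcal D$, the expected loss of episode $t$ is at most
$$\langle q,\ell_t\rangle-\Gamma(r_j,\ell_t)+\Gamma(u,\ell_t)+\frac{H\varepsilon_j}4+\frac{3H}{32B},$$
where $u$ is the vector from Lemma 4(b). By Lemma 5(b), $\Gamma(u,\ell_t)\le H\varepsilon_j+H/(32B)$. Averaging over $\mathcal D$ gives (C2) with
$$\beta_j=\frac{15HZ\iota}{2(j+1)}+\frac H{8B}.$$

Now add the bound of Lemma 2 to $n$ times the bound of Lemma 6, with $q^\star$ the occupancy measure of the best policy. Since $\eta=\lambda/72$, we have $12\eta\|Q_{\bar\ell}\|^2=\Gamma(\bar\ell,\bar\ell)/6$, so the quadratic terms cancel. Using $\sum_{j=1}^{n-1}1/(j+1)\le\ln n\le\iota$, the regret of the epoch is at most
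$$\frac n\eta\,\mathbb E\sum_{s,a}q^\star(s,a)\ln\frac{\pi^+(a\mid s)}{\pi(a\mid s)}+16HZ\iota^2+\frac{nH}B .$$
The first policy is uniform and $q^\star$ has total mass $H$. So the first term telescopes over the epochs to at most $(n/\eta)H\ln A=288kH^2n\ln A$. Sum the other terms over at most $2T/n$ epochs and apply Lemma 3. The second form of the bound follows from (1). ∎

**Proof of Corollary 8.** Set $\lambda=1/H^2$ and $\eta=\lambda/72$. In place of $\pi[f]$, draw a layer $h$ uniformly before the episode. Play $\pi(a\mid s)(1-f^\circ(s,a)/H)$ in layer $h$ and $\pi$ elsewhere. For each $h$ this is a Markov policy.

Averaged over $h$, the probability of a trajectory is multiplied by $1-\lambda M_H^f$. By Lemma 11(a), the expected loss is exactly $\langle q,\ell\rangle-\lambda[f,Q_\ell]$. For $u\ge0$, the bound $|M_H^{Q_\ell}|\le H^2$ gives
$$\Gamma(u,\ell)=\lambda\,\mathbb E\big[M_H^{Q_\ell}u(\xi)\big]\le\langle q,u\rangle .$$
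So both parts of Lemma 5 remain true. The proof of Theorem 7 applies unchanged, and its first term becomes $72H^3n\ln A$. ∎

## Appendix C. Deferred Proofs for Deterministic Transitions (Section 5)

**Proof of Theorem 9.** Write $\mathbb E_v$, $\mathrm{Var}_v$ and $\mathrm{Cov}_v$ for moments over $c\sim\mu(\cdot\mid v)$. Define the positive semidefinite form
$$\Gamma(r,r')=\frac1J\sum_v\frac{p(v)}{|v|}\,\mathrm{Cov}_v(Q_r,Q_{r'}).$$

*The correction.* For $r\in[0,1]^{\mathcal X}$ we have $|Q_r^\circ(v,c)|\le|v|$, so the corrected probabilities are valid. The intervals of one level are disjoint, and changing the distributions at that level does not change the probabilities $p(v)$ of its nodes. The expected loss of the corrected policy under $\ell$ is therefore exactly $\langle q,\ell\rangle-\Gamma(r_\tau,\ell)$. This gives (C2) with $\beta_j=0$.

Disjointness also gives $\sum_vp(v)\mathbb E_vQ_u\le J\langle q,u\rangle$ for $u\ge0$. For $u,\ell\in[0,1]^{\mathcal X}$ we have $\mathrm{Cov}_v(Q_u,Q_\ell)\le|v|\,\mathbb E_vQ_u$, so (C1) holds with $\alpha=0$. For any $r\in\mathbb R^{\mathcal X}$, Jensen's inequality and Cauchy–Schwarz give $\mathrm{Var}_v(Q_r)\le|v|\,\mathbb E_vQ_{r^2}$. Hence
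$$\Gamma(r,r)\le\langle q,r^2\rangle .\tag{5}$$

*The update.* At a node $v$, both $G$ and $W$ lie in $[0,|v|]$. Define
$$g(v)=\mathbb E_vG-W(v),\qquad D(v)=\mathbb E_vQ_{\hat\ell}-W(v),\qquad F=Q_{\hat\ell}-G .$$
As in Lemma 6, $0\le g(v)\le\eta\,\mathrm{Var}_v(G)/|v|$. Moreover, $D(v)=g(v)+\mathbb E_vF$, and $F(v,c)$ is the sum of $D$ over the children, or zero if there are none. It follows that $0\le F(v,c)\le|v|$, and so $\mathrm{Var}_v(F)\le|v|D(v)$.

Unrolling the recursion gives $D(\mathrm{root})=\sum_vp(v)g(v)$. It also shows that the sum of $p(v)D(v)$ over any one level is at most $D(\mathrm{root})$. Therefore
$$D(\mathrm{root})\le2\eta\sum_v\frac{p(v)}{|v|}\big(\mathrm{Var}_v(Q_{\hat\ell})+\mathrm{Var}_v(F)\big)\le2\eta J\big(\Gamma(\hat\ell,\hat\ell)+D(\mathrm{root})\big).$$
Since $2\eta J=1/13$, this and (5) yield
$$\langle q,\hat\ell\rangle-W(\mathrm{root})=D(\mathrm{root})\le\frac1{12}\Gamma(\hat\ell,\hat\ell)\le\frac16\Gamma(\bar\ell,\bar\ell)+\frac16\langle q,(\hat\ell-\bar\ell)^2\rangle .$$
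By Lemmas 1(b) and 2, the expected loss of the epoch is at most $n\,\mathbb EW(\mathrm{root})+6Z$.

*The comparator.* Let $\xi^\star$ be the best path, and let $\mathcal C$ be the set of node-option pairs that generate it. Telescoping down the tree gives
$$\sum_{(v,c)\in\mathcal C}\frac{|v|}\eta\ln\frac{\mu^+(c\mid v)}{\mu(c\mid v)}=\sum_{(v,c)\in\mathcal C}\big(W(v)-G(v,c)\big)=W(\mathrm{root})-\hat\ell(\xi^\star).$$
Each node has at most $SA$ options, and $\sum_{\mathcal C}|v|\le JH$. So the left side sums over the epochs to at most $JH\ln(SA)/\eta$. Finally, use $\mathbb E\hat\ell\le\bar\ell$ and the fact that there are at most $2T/n$ epochs. ∎

**Proof of Theorem 10.** (a) Let $m$ be the minimum in the statement and let $d=\lfloor H/2\rfloor$. In each of the first $d$ steps, the action writes up to $\lfloor\log_2A\rfloor$ bits, for $m$ bits in total. The state records the bits written so far. From layer $d+1$ on, the state is the final string $z\in\{0,1\}^m$. No layer has more than $2^m\le S$ states.

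Take $m$ consecutive phases of $L=\lfloor T/m\rfloor\ge T/(2m)$ episodes each. Independently for each phase $i$, draw a fair bit $b_i$, a uniform episode $U_i$ of the phase, and a fair coin that decides whether the phase is *active*. In an active phase, from episode $U_i$ to the end of the phase, every step after the first $d$ costs $\mathbb I\{z_i\ne b_i\}$. All other losses are zero. The policy that writes $(b_1,\dots,b_m)$ has zero loss.

Fix all the random bits of the learner, and condition on the phases before $i$. Let $K_i$ be the number of batches that would start in phase $i$, after its first episode, if the phase were inactive. These starting times cut the phase into pieces of lengths $a_0,\dots,a_{K_i}$.

If the phase is active, every batch that starts no later than $U_i$ is chosen exactly as in the inactive case. From $U_i$ to the end of its piece, the learner's strings are therefore independent of $b_i$. Each of these episodes costs at least $H/4$ in expectation. Their expected number is
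$$\sum_j\frac{a_j(a_j+1)}{2L}\ge\frac L{2(K_i+1)}.$$
Thus phase $i$ contributes at least $\frac{HL}{16}\mathbb E[1/(K_i+1)]$ to the expected loss.

We always have $\sum_iK_i\,\mathbb I\{\text{phase }i\text{ is inactive}\}\le B$, and $K_i$ is independent of the coin of phase $i$. Hence $\sum_i\mathbb EK_i\le2B$. By Jensen's inequality and $m\le B$, the expected loss is at least
$$\frac{HL}{16}\cdot\frac{m^2}{2B+m}\ge\frac{HTm}{96B}.$$
Averaging over the learner's random bits shows that some fixed loss sequence attains this bound.

(b) We use Theorem 5.1 of Auer et al. (2002). It states that for $K\ge2$ arms there is a distribution over loss sequences under which every bandit algorithm has expected regret at least $\frac1{20}\min\{\sqrt{KT},T\}$.

Divide the horizon into blocks of $1+\lceil\log_AS\rceil$ layers. Each block is a tree whose last layer has $S$ states, and all $SA$ pairs of that layer lead to the root of the next block. Put an independent copy of the hard distribution, with $K=SA$, on these pairs in each complete block. Set all other losses to zero.

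The regret is the sum of the regrets in the blocks. In each block the learner acts as a randomized bandit algorithm, because the other blocks can be simulated. Since $SA\le T$, each block contributes at least $\sqrt{SAT}/20$. ∎

## Appendix D. Auxiliary Lemmas

Part (b) below is the law of total variance, used for MDPs by Azar et al. (2017) among others. Part (c) is the standard stopping-time proof of the John–Nirenberg inequality for martingales.

**Lemma 11.** *Let $\xi$ be drawn from a Markov policy $\pi$, and let $\mathcal F_h$ be generated by $x_1,\dots,x_h$. Let $\sigma\le H$ be a stopping time, and let $f,r\in\mathbb R^{\mathcal X}$. Then $M^f_h=\sum_{i\le h}f^\circ(x_i)$ is a martingale with $\mathbb E(M_H^f)^2=\|f\|^2$, and:*

*(a) $\mathbb E[M^f_\sigma\,r(\xi)]=\mathbb E\sum_{h\le\sigma}f^\circ(x_h)Q_r^\circ(x_h)$.*

*(b) $\|Q_r\|^2\le\mathrm{Var}(r(\xi))$. If $r\in[0,1]^{\mathcal X}$, then $\mathbb E\sum_{h>\sigma}Q_r^\circ(x_h)^2\le\frac{H^2}4\Pr(\sigma<H)$.*

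*(c) If $r\in[0,1]^{\mathcal X}$, then $\Pr(\max_h|M_h^{Q_r}|\ge2Hk)\le4^{-k}$ for every integer $k\ge1$.*

*(d) $\|f\|^2\le\sum_xq(x)\big(f(x)^2-(P\pi f(x))^2\big)$.*

**Proof.** Write $x_h=(s_h,a_h)$. We have $\mathbb E[f^\circ(x_h)\mid\mathcal F_{h-1},s_h]=0$, which gives the martingale property and the second moment.

(a) The event $\{h\le\sigma\}$ belongs to $\mathcal F_{h-1}$, and
$$\mathbb E[r(\xi)\mid\mathcal F_h]=\sum_{i<h}r(x_i)+\pi Q_r(s_h)+Q_r^\circ(x_h).$$
The first two terms are determined by $\mathcal F_{h-1}$ and $s_h$, so they are orthogonal to $\mathbb I\{h\le\sigma\}f^\circ(x_h)$. Sum over $h$.

(b) Reveal $s_1,a_1,s_2,a_2,\dots$ one at a time. The increment of the Doob martingale of $r(\xi)$ when $a_h$ is revealed is $Q_r^\circ(x_h)$. By the orthogonality of increments, for $0\le h\le H$,
$$\mathbb E\Big[\sum_{i>h}Q_r^\circ(x_i)^2\,\Big|\,\mathcal F_h\Big]\le\mathrm{Var}(r(\xi)\mid\mathcal F_h).\tag{6}$$
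The case $h=0$ is the first claim. If $r\in[0,1]^{\mathcal X}$, the right side of (6) is at most $H^2/4$. Summing over the events $\{\sigma=h\}$ with $h<H$ gives the second claim.

(c) Write $M=M^{Q_r}$. Let $\sigma_0=0$, and let $\sigma_{i+1}$ be the first $h>\sigma_i$ with $|M_h-M_{\sigma_i}|\ge H$, or $\infty$ if there is none. On the event $\{\sigma_i<\infty\}$, the maximal inequality and (6) give $\Pr(\sigma_{i+1}<\infty\mid\mathcal F_{\sigma_i})\le1/4$. Thus $\Pr(\sigma_k<\infty)\le4^{-k}$. The increments of $M$ are at most $H$ in absolute value, so $\sigma_k=\infty$ implies $\max_h|M_h|<2Hk$.

(d) We have $\|f\|^2=\sum_xq(x)f(x)^2-\sum_sq(s)(\pi f(s))^2$. By flow conservation and Jensen's inequality,
$$\sum_sq(s)(\pi f(s))^2\ge\sum_xq(x)\,P\big((\pi f)^2\big)(x)\ge\sum_xq(x)\,(P\pi f(x))^2 .\qquad∎$$
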